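# Bit Complexity of Nonconvex Distributed Optimization on the ℓ₁ Ball When One Node Holds the Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

A network minimizes an average of nonconvex losses plus a convex regularizer that only node 1 knows. The gradients are bounded and Lipschitz in the Euclidean norm, and the domain of the regularizer lies in the unit $\ell_1$ ball of $\mathbb R^n$. We ask how many bits must be exchanged before node 1 can output a point within distance $\rho$ of an $\epsilon$-stationary point. For two nodes, small $\epsilon$ and $\rho$, and $n$ above a fixed power of $1/(\epsilon\rho)$, the answer is
$$\Theta\big((\epsilon^{-5}+\epsilon^{-2}\rho^{-2})\log n\big).$$
A deterministic algorithm attains this bound in $O(\epsilon^{-2})$ iterations, and the lower bound holds for all randomized protocols. On a general connected graph, the lower bound applies to every cut separating node 1 from at least half of the nodes. A randomized algorithm keeps the load of every edge within logarithmic factors of the same quantity.

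## 1 INTRODUCTION

Consider $N\ge2$ nodes of a connected graph that solve
$$\min_{x\in\mathbb R^n} f(x)+h(x),\qquad f=\frac1N\sum_{i=1}^N f_i. \tag{1}$$
Node $i$ knows the smooth, possibly nonconvex loss $f_i$, and $h$ is convex and possibly nonsmooth. Chen et al. (2021) give a compressed primal-dual method for (1) that needs $O(\epsilon^{-2})$ iterations. Their dual error bound (Lemma 9 of their supplement) takes every node except the first to be smooth, so $h$ sits at node 1. Their nodes transmit only compressed primal vectors, from which the multipliers are accumulated.

That analysis does not let the regularizer and the compressor interact, but they should. If $h$ confines the iterates to a small set, such as an $\ell_1$ ball, then primal vectors are cheap to describe. On the other hand, a node that does not know $h$ cannot tell which part of its gradient matters. This suggests a question:

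*When one node holds the regularizer and the others know only a bound on its domain, how many bits does stationarity cost?*

On the $\ell_1$ ball there are two natural guesses. An iterate can be described to accuracy $\epsilon$ with $O(\epsilon^{-2}\log n)$ bits, which suggests a total of order $\epsilon^{-4}\log n$. A gradient accurate enough for a proximal step takes $O(\epsilon^{-4}\log n)$ bits, which suggests $\epsilon^{-6}\log n$. We show that in high dimension the exponent is 5. Our contributions, for losses with bounded and Lipschitz gradients, are as follows.

- We give an algorithm whose messages are vertices of a known polytope containing $\operatorname{dom}h$. Each node originates $O(\epsilon^{-5}+\epsilon^{-2}\rho^{-2})$ of them.
- For the $\ell_1$ ball in sufficiently high dimension, we prove a lower bound that matches for two nodes up to a constant, including the factor $\log n$. It assumes nothing about how messages are formed.
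- In the same regime, we obtain the two-node bit complexity of making the gradient of the proximal function $M(z)$ of Chen et al. small.

## 2 RELATED WORK

**Bits in distributed optimization.** Tsitsiklis and Luo (1987) began the study of bit complexity for convex problems. Korhonen and Alistarh (2021) and Ghadiri et al. (2024) continue it, with bounds at least linear in the dimension. Compressed methods for composite problems (Chen et al., 2021; Yan et al., 2023; Gao et al., 2025) describe the compressor by a Euclidean contraction factor, which does not use the shape of the domain.

**Sparse messages.** Bellet et al. (2015) exchange atoms in convex sparse learning, and Acharya et al. (2019) sparsify iterates by Maurey's lemma. The closest algorithm is FedFW (Dadras et al., 2024). For a constraint known to all nodes, it reaches Frank–Wolfe gap $\eta$ with $O(\eta^{-3})$ uploaded vertices per client. Converting this to our criterion at $\rho=\epsilon$ takes $\eta\asymp\epsilon^2$, hence $O(\epsilon^{-6})$ vertices. Our upper bound combines Maurey's lemma with a perceptron-style mistake bound. Its randomized version uses the recursive estimator of Fang et al. (2018).

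**Lower bounds for local search.** Babichenko et al. (2019) prove communication lower bounds for discrete local search. We borrow their idea of encoding an index gadget by letting one party veto vertices. Babichenko and Rubinstein (2020), following Hirsch et al. (1989), embed a path in a potential that flows forward on the path and backward beside it. Our clock has the same structure. We also use the lifting theorem of Göös et al. (2020).

These works do not determine the dependence on the accuracy for a normalized smooth class. Our new ingredient is a gate whose solution has norm only about $\epsilon$. It costs order $\epsilon^{-4}$ queries, tolerates inexact solutions, and steers a variable of unit size.

## 3 PROBLEM SETTING AND ALGORITHM

We write $\|\cdot\|$ for the Euclidean norm and $C$ for absolute constants, which may change from line to line.

**Assumption 1.** All nodes know a finite set of *atoms* $\mathcal A=-\mathcal A$ in the Euclidean unit ball, with $|\mathcal A|\ge2$. On $X=\operatorname{conv}\mathcal A$, each $\nabla f_i$ is 1-Lipschitz and has norm at most 1. The function $h$ is proper, closed and convex, satisfies $\operatorname{dom}h\subseteq X$, and is known only to node 1.

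The $\ell_1$ ball corresponds to $\mathcal A=\{\pm e_1,\dots,\pm e_n\}$.

**Definition 1.** A point $\bar x$ is *$\epsilon$-stationary* if $\operatorname{dist}(0,\nabla f(\bar x)+\partial h(\bar x))\le\epsilon$. An *$(\epsilon,\rho)$-solution* is a point within distance $\rho$ of an $\epsilon$-stationary point.

This is the usual notion of near-stationarity for weakly convex problems (Davis and Drusvyatskiy, 2019).

Only node 1 must produce an output. Local computation and shared randomness are free, and costs are worst-case. Each message belongs to a prefix-free set determined by the round, the shared randomness and the earlier traffic on its edge. Thus silence carries no information.

Node $i$ keeps a dual vector $y_i$, and node 1 keeps a copy of it. Both are updated by the following routine.

> **Track($\tau$).** While some atom $a$ satisfies $\langle\nabla f_i(\hat x^t)-y_i,a\rangle>\tau$, send the index of $a$ to node 1 and replace $y_i$ by the projection of $y_i+\tau a$ onto the Euclidean unit ball. Then send an end marker.

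Put $y=\frac1N\sum_i y_i$ and $P(y,z)=\arg\min_x\{\langle y,x\rangle+h(x)+\|x-z\|^2\}$.

> **Algorithm 1.** Set $q=\lceil24/\epsilon\rceil$, $\gamma=1/q$, $\rho'=\min\{\rho,\gamma\}$, $y_i=0$ and $x^0\in\arg\min h$. For $t=0,1,\dots$:
>
> 1. Node 1 broadcasts $q^2$ atoms whose average $\hat x^t$ satisfies $\|\hat x^t-x^t\|\le\gamma$.
> 2. Every node runs Track($\gamma^2$).
> 3. Node 1 computes $x^{t+1}=P(y,x^t)$ and broadcasts whether $\|x^{t+1}-x^t\|\le4\gamma$.
> 4. If so, every node runs Track($\gamma\rho'$), node 1 outputs $P(y,x^t)$, and the algorithm stops.

Step 1 is possible by Maurey's argument: an average of $q^2$ independent random atoms with mean $x^t$ has mean squared error at most $\gamma^2$. Messages travel along a spanning tree.

## 4 MAIN RESULTS

Let $\Lambda=\epsilon^{-5}+\epsilon^{-2}\rho^{-2}$.

**Theorem 1.** *Suppose Assumption 1 holds and $\epsilon,\rho\in(0,1]$.*

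*(a) Algorithm 1 outputs an $(\epsilon,\rho)$-solution after $O(\epsilon^{-2})$ iterations. Each node originates $O(\Lambda\log|\mathcal A|)$ bits, not counting those it relays.*

*(b) On any connected graph, a randomized variant outputs an $(\epsilon,\rho)$-solution with probability at least $2/3$. Each edge carries $O\big(\Lambda\log^2(nN|\mathcal A|/(\epsilon\rho))\big)$ bits in total.*

**Theorem 2.** *There is an absolute constant $C_*$ with the following property. Let $X$ be the unit $\ell_1$ ball, $0<\epsilon,\rho\le1/C_*$ and $n\ge(\epsilon\rho)^{-C_*}$. Let $B$ be a set of at least $N/2$ nodes that excludes node 1. Suppose a protocol outputs an $(\epsilon,\rho)$-solution with probability at least $2/3$ on every instance satisfying Assumption 1. Then it sends $\Omega(\Lambda\log n)$ bits between $B$ and its complement in the worst case.*

For $p\ge2$, define $M(z)=\min_x\{f(x)+h(x)+\frac p2\|x-z\|^2\}$, with minimizer $x^*(z)$.

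**Corollary 1.** *Let $N=2$ and let $X$ be the unit $\ell_1$ ball. In the range of Theorem 2, the deterministic and randomized bit complexities of finding an $(\epsilon,\rho)$-solution are both $\Theta(\Lambda\log n)$. If $\epsilon\le1/C_*$ and $n\ge(p/\epsilon^2)^{C_*}$, finding $z$ with $\|\nabla M(z)\|\le\epsilon$ takes $\Theta((\epsilon^{-5}+p^2\epsilon^{-4})\log n)$ bits.*

In particular, locating an $\epsilon$-stationary point to a small constant distance costs as much, in order, as locating it to distance $\epsilon^{3/2}$.

**Remark 1.** Two features of the setting matter on the $\ell_1$ ball.

(i) If $\rho=0$, two nodes need $\Omega(n)$ bits already for $\epsilon=1/100$.

(ii) Suppose instead that all nodes know $h$, that $N\ge2/\epsilon$, and that deleting node 1 leaves the graph connected. Then $O(\rho^{-2}\log n)$ bits on the edges of node 1 suffice. With a private $h$, those edges must carry $\Omega(\Lambda\log n)$ bits in the range of Theorem 2.

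## 5 PROOF OF THEOREM 1

**Notation 1.** Let $\|v\|_{\mathcal A}=\max_{a\in\mathcal A}\langle v,a\rangle$, so that $|\langle v,x-x'\rangle|\le2\|v\|_{\mathcal A}$ for $x,x'\in X$. Let $g^t=\nabla f(\hat x^t)$ and $r_t=\|x^{t+1}-x^t\|$. Write $y^t$ and $\tilde y$ for the values of $y$ after Steps 2 and 4. The routine Track guarantees
$$\|g^t-y^t\|_{\mathcal A}\le\gamma^2,\qquad\text{and at the last iteration}\quad\|g^t-\tilde y\|_{\mathcal A}\le\gamma\rho'. \tag{2}$$

We begin with the distance travelled by the broadcast points.

**Lemma 1.** *Under (2), there are at most $q^2$ iterations, and $\sum_t\|\hat x^t-\hat x^{t-1}\|\le q$.*

*Proof.* The problem defining $P$ is 2-strongly convex, so
$$\langle y^t,x^{t+1}-x^t\rangle+h(x^{t+1})-h(x^t)\le-2r_t^2.$$
Smoothness, Step 1 and (2) then give
$$(f+h)(x^{t+1})-(f+h)(x^t)\le-\tfrac32r_t^2+\gamma r_t+2\gamma^2.$$
In a nonfinal iteration $r_t>4\gamma$, so the right side is at most $-r_t^2$. The initial gap is at most 2, because $x^0$ minimizes $h$ and $f$ varies by at most 2 on $X$. Summing over nonfinal iterations gives $\sum r_t^2\le2$. Hence there are at most $q^2/8$ of them, and $\sum r_t\le q/2$. Finally, $\|\hat x^{t+1}-\hat x^t\|\le r_t+2\gamma\le2r_t$. □

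The next lemma checks the output.

**Lemma 2.** *Under (2), the output $\tilde x=P(\tilde y,x^t)$ is an $(\epsilon,\rho)$-solution.*

*Proof.* Monotonicity of $\partial h$ gives
$$2\|\tilde x-x^{t+1}\|^2\le\langle y^t-\tilde y,\tilde x-x^{t+1}\rangle\le4\gamma^2,$$
so $\|\tilde x-x^t\|\le6\gamma$. By (2), $\tilde x$ minimizes the convex function $\psi(x)=\langle g^t,x\rangle+h(x)+\|x-x^t\|^2$ up to an error of $2\gamma\rho'$. Ekeland's variational principle yields $\bar x$ with $\|\bar x-\tilde x\|\le\rho'$ and $\operatorname{dist}(0,\partial\psi(\bar x))\le2\gamma$. Since $\|\bar x-x^t\|\le7\gamma$,
$$\operatorname{dist}(0,\nabla f(\bar x)+\partial h(\bar x))\le2\gamma+2\|\bar x-x^t\|+\|\bar x-\hat x^t\|\le24\gamma\le\epsilon.\qquad\square$$

*Proof of Theorem 1.* (a) Consider the potential $\|\nabla f_i(\hat x^t)-y_i\|^2$. It starts at most 1 and never exceeds 4. Each atom sent by Track($\tau$) lowers it by at least $\tau^2$. Passing from $\hat x^{t-1}$ to $\hat x^t$ raises it by at most $4\|\hat x^t-\hat x^{t-1}\|$.

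By Lemma 1, node $i$ sends at most $q^4(1+4q)$ atoms over all executions of Step 2. It sends at most $4/(\gamma\rho')^2$ in Step 4. Node 1 broadcasts at most $q^4$ atoms. Each count is $O(\Lambda)$, and Lemma 2 gives correctness.

(b) We replace Track by another way of ensuring (2). Suppose the nodes hold vectors $d_i$ with $\|d_i\|\le\lambda$ and average $d$. They draw fresh shared uniform vectors $\xi_1,\dots,\xi_\ell\in\{\pm1\}^n$ and sum the numbers $\langle d_i,\xi_j\rangle$ up the tree. Node 1 forms the sketch
$$\tilde d=\frac1\ell\sum_j\langle d,\xi_j\rangle\xi_j.$$
A product of sub-Gaussian variables is subexponential. So there is an absolute $C_0$ such that, for every atom $a$,
$$\mathbb E\exp\big(\mu\langle\tilde d-d,a\rangle\big)\le\exp(C_0\mu^2\lambda^2/\ell)\qquad\text{if }|\mu|\le\ell/(C_0\lambda). \tag{3}$$

Start an epoch at $t=0$, and again whenever $\hat x$ has travelled a length greater than 1 since the current epoch began. At the start of an epoch, let $y^t$ be a sketch of $g^t$, with $\lambda=1$. Otherwise add to $y^{t-1}$ a sketch of $g^t-g^{t-1}$, with $\lambda=\|\hat x^t-\hat x^{t-1}\|$, skipping it if $\lambda=0$. Use $\ell=\lceil K\lambda\rceil$, where $K=Cq^4\ln(q|\mathcal A|)$. Abort if the run would exceed $q^2$ iterations or $q+1$ epochs. By the proof of Lemma 1, this cannot happen while (2) holds.

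Within an epoch the values of $\lambda$ sum to at most 2. Apply (3) with $\mu=K\gamma^2/(8C_0)$, together with the maximal inequality for nonnegative supermartingales. The probability that $\langle y^t-g^t,a\rangle$ ever exceeds $\gamma^2/2$ in a given epoch is at most $\exp(-K\gamma^4/(32C_0))$. For large $C$, the union bound over atoms and epochs is at most $1/6$.

In Step 4, use one fresh sketch of $g^t$ with $\ell=\lceil C(\gamma\rho')^{-2}\ln(q|\mathcal A|)\rceil$. By (3), its error in $\|\cdot\|_{\mathcal A}$ exceeds $\gamma\rho'/2$ with probability at most $1/6$.

Finally, round each $\langle d_i,\xi_j\rangle$ to the nearest multiple of $\gamma^3\rho'/\sqrt n$. This changes a sketch by at most $\gamma^3\rho'/2$, and any estimate by at most $\gamma\rho'/2$. So (2) holds with probability at least $2/3$. Besides the broadcasts, each tree edge carries $O(\Lambda\log(q|\mathcal A|))$ partial sums of $O(\log(nNq/\rho'))$ bits each. □

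## 6 PROOF OF THEOREM 2

The main work is the term $\epsilon^{-5}$. We first define a query problem with about $1/\epsilon$ links, each costing about $\epsilon^{-4}$ queries. We then build one fixed smooth function whose stationary points on a coordinate section solve that problem. Lifting turns the choice of section into a private regularizer.

**Notation 2.** Let $m$ be a sufficiently large power of 4, and put
$$T=\sqrt m,\qquad\theta=1/T,\qquad Q=m^2/32,\qquad V=\mathbb Z/m^3\mathbb Z.$$
Let $\mathcal C$ be the Reed–Solomon code of polynomials $Y:\mathbb F_m\to\mathbb F_m$ of degree less than $m/2$. It has $m^{m/2}$ elements, and distinct elements differ at more than $m/2$ points. The values of a uniform element at any $m/2$ points are independent and uniform.

A *box* is a set $\{Y\in\mathcal C:Y(i)\in S_i\text{ for all }i\}$, where $S_i\subseteq\mathbb F_m$. It is *large* if it has at least $m^6$ elements.

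**Lemma 3.** *There is a map $H:\mathcal C\to V$ that takes no value on more than a $2/m^3$ fraction of any large box.*

*Proof.* Choose $H$ uniformly at random. By the Chernoff bound, a given large box and value violate the claim with probability at most $e^{-m^3/3}$. There are at most $2^{m^2}m^3$ such pairs. □

Fix such an $H$. Given $Y_1,\dots,Y_T\in\mathcal C$, put $v_0=0$ and $v_t=v_{t-1}+H(Y_t)$. Encode these data by a Boolean string $z$ with two kinds of variables for each $1\le t\le T$:

- the *gate variable* $(t,i,\ell)$, for $i,\ell\in\mathbb F_m$, equals 1 exactly when $Y_t(i)=\ell$;
- the *pointer variable* $(t,v)$, for $v\in V$, equals 1 exactly when $v=v_t$.

**Lemma 4.** *If $Y_1,\dots,Y_T$ are independent and uniform, a randomized decision tree with fewer than $TQ$ queries to $z$ outputs $v_T$ with probability $o(1)$ as $m\to\infty$.*

*Proof.* We may assume that the tree is deterministic and never repeats a query.

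First consider a tree of depth at most $Q$ that queries a single gate, and put $j=m/4$. The times of its first $j$ positive answers determine the corresponding queries. These queries are all positive with probability at most $m^{-j}$. Hence
$$\Pr[\text{at least }j\text{ positive answers}]\le\binom Qj m^{-j}\le(e/8)^j. \tag{4}$$
At most $(eQ/j)^j=(em/8)^j$ leaves have fewer than $j$ positive answers. Each leaf corresponds to a box, and a box that is not large has probability below $m^{6-m/2}$. So the final box, and with it every earlier one, is large except with probability $2(e/8)^j$.

For the full problem, run the tree with modified answers. Gate queries are answered truthfully. Gate $t$ *opens* after its $Q$-th query, and $Y_t$ is then added to the history. A pointer query $(t,v)$ is answered truthfully if gates $1,\dots,t$ are all open, and by 0 otherwise. Treat the output $v$ as one more query $(T,v)$. Some gate never opens, so this last query is answered by 0. Therefore the true run can succeed only if the modified run gives a wrong answer.

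Fix all codewords except $Y_t$. Until gate $t$ opens, the modified run is a tree of depth at most $Q$ in $Y_t$. Thus, except with probability $2T(e/8)^j$, every closed gate always has a large box.

Given the history, the codewords of the closed gates are independent and uniform on their boxes. If those boxes are large and one of the gates $1,\dots,t$ is closed, Lemma 3 gives $\Pr[v_t=v\mid\text{history}]\le2/m^3$. The success probability is therefore at most
$$2T(e/8)^j+2TQ/m^3=o(1).\qquad\square$$

To visit the links in order, we need a clock that runs for time $T$ inside a bounded $\ell_1$ ball.

**Notation 3.** Fix a $C^\infty$ function $\sigma$ that equals 0 on $(-\infty,0]$, equals 1 on $[1,\infty)$, and has $\sigma'>0$ on $(0,1)$. Put
$$\varphi(s)=2^{-1/2}\sin\big(\tfrac\pi2\sigma(s/2)\big)\cos\big(\tfrac\pi2\sigma(s/2-1)\big).$$
This function is nonnegative and supported on $[0,4]$. It satisfies $\varphi'>0$ on $(0,2)$ and $\sum_{j\in\mathbb Z}\varphi(s-j)^2=1$. For $s\in[-5,T+4]$, define
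$$\Phi(s)=(\varphi(s-j))_{j=-9}^{T+4},\qquad\beta(s)=\theta s+2\sigma(s+2)-1,\qquad\Gamma(s)=\beta(s)\Phi(s).$$
Then $\|\Phi\|=1$, $|\beta|\le3$, $\beta'\ge\theta$ and $\langle\Gamma,\Gamma'\rangle=\beta\beta'$. Let $I=[-4,T+3]$. The curve $\Gamma(I)$ passes through the origin.

**Lemma 5.** *There is an absolute $r\in(0,1]$ such that every $c$ in the tube $\{\operatorname{dist}(c,\Gamma(I))<5r\}$ has a unique nearest point $\Gamma(s(c))$ with $s(c)\in I$. The map $s(\cdot)$ is locally $C$-Lipschitz, and $\nu=c-\Gamma(s(c))$ is the gradient of $\frac12\|\nu\|^2$. Where $s(c)$ is interior to $I$, its first two derivatives are bounded by $C$, and*
$$\nabla s=\alpha\,\Gamma'/\|\Gamma'\|^2\quad\text{for some }\alpha\in[1/2,2].$$

*Proof.* The first three derivatives of $\Gamma$ are bounded by $C$. We claim that, for $s<\tilde s$,
$$\|\Gamma(s)-\Gamma(\tilde s)\|\ge\min\{\tilde s-s,1\}/C. \tag{5}$$
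The same bound holds for $\Phi$, as is seen from the coordinate $j$ with $\tilde s-j\in[1/2,3/2)$. If $|\beta|>1/4$ throughout $[s,\tilde s]$, then (5) follows from
$$\|\Gamma(s)-\Gamma(\tilde s)\|^2\ge\beta(s)\beta(\tilde s)\|\Phi(s)-\Phi(\tilde s)\|^2.$$
Otherwise use $\|\Gamma(s)-\Gamma(\tilde s)\|\ge|\beta(s)-\beta(\tilde s)|/\sqrt2$ and the fact that $\beta'\ge1/C$ wherever $|\beta|\le1/2$.

By (5), $\|\Gamma'\|\ge1/C$, and the parameters with $\|c-\Gamma(s)\|\le5r$ lie in an interval of length $O(r)$. On that interval, $\frac12\|c-\Gamma(s)\|^2$ has second derivative
$$\|\Gamma'\|^2-\langle c-\Gamma,\Gamma''\rangle=(1+O(r))\|\Gamma'\|^2.$$
For small $r$ it therefore has a unique minimizer on $[-5,T+4]$, which solves $\langle c-\Gamma,\Gamma'\rangle=0$. By the implicit function theorem, this minimizer has gradient $\Gamma'/(\|\Gamma'\|^2-\langle c-\Gamma,\Gamma''\rangle)$. One more differentiation bounds its Hessian. Clipping it to $I$ gives $s(c)$. The formula for the gradient of $\frac12\|\nu\|^2$ follows from uniqueness of the nearest point. □

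We can now write down the hard function.

**Notation 4.** The variable is $w=(c,x,u)$. It consists of the clock $c$, pointer blocks $x_t\in\mathbb R^V$ and gate blocks $u_t\in\mathbb R^{\mathbb F_m\times\mathbb F_m}$, for $1\le t\le T$. Thus $(x,u)$ has one coordinate for each variable of $z$. By convention, $x_t$ is the unit vector at $0\in V$ for $t\le0$, and $x_t=0$ for $t>T$.

Fix an absolute constant $R\ge16+\sup_s\|\Gamma'(s)\|_1$. The feasible set is
$$\mathcal D_z=\{w:\ \|c\|_1,\|x\|_1,\|u\|_1\le R,\ \ 0\le x\le1,\ \ (x,u)\text{ vanishes wherever }z\text{ does}\}.$$

Let $\mathbf 1_Y$ be the indicator vector of the graph of $Y$, and define
$$\begin{aligned}
\chi(s)&=\sigma(s+1)-\sigma(s), & \omega(s)&=\sigma(s+2)-\sigma(s-1),\\
W(s)&=16\,\sigma(s+3)(\beta(s)+2), & \zeta_Y(u_t)&=\sigma\big(2-16\theta^{-2}\|u_t-\theta^2\mathbf 1_Y\|^2\big).
\end{aligned}$$
These functions have the following properties.

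- $\chi\ge0$ is supported on $[-1,1]$, and its integer translates sum to 1.
- $\omega\ge0$ is supported on $[-2,2]$ and equals 1 on $[-1,1]$.
- $W$ is nonnegative and nondecreasing.
- The vectors $\theta^2\mathbf 1_Y$ have Euclidean norm $\theta$, $\ell_1$ norm 1, and mutual distances greater than $\theta$.
- $\zeta_Y$ equals 1 within distance $\theta/4$ of $\theta^2\mathbf 1_Y$ and vanishes beyond distance $\theta/\sqrt8$. So the $\zeta_Y$ have disjoint supports.

For constants $\kappa\in(0,1]$ and $D$ chosen below, put
$$E(s,x,u)=-W(s)\sum_{t\in\mathbb Z}\chi(s-t)\|x_t\|^2-\sum_{t=1}^T\omega(s-t)\Big[\kappa\theta\sqrt{\theta^2+\|x_t\|^2}+\theta^2\langle\mathbf 1,u_t\rangle\Big],$$
$$S(x,u)=\theta^2\sum_{t=1}^T\sum_{Y\in\mathcal C}\zeta_Y(u_t)\sum_{v\in V}\Big[x_{t-1,v}^2\arctan\frac{x_{t,v+H(Y)}}\theta+x_{t,v+H(Y)}^2\arctan\frac{x_{t-1,v}}\theta\Big],$$
$$F(w)=\frac{\|c\|^2+\|u\|^2}2-\kappa S(x,u)+D\,\sigma\Big(\frac{\|\nu\|-r}{3r}\Big)+\sigma\Big(3-\frac{\|\nu\|}r\Big)E(s(c),x,u).$$
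Outside the tube, the last two terms of $F$ are $D$ and 0. Note that $F$ does not depend on $z$.

The term $E$ loads the gates near the current time. A loaded gate settles at its codeword, and $S$ then passes activity between the two adjacent pointers. Active pointers drive the clock forward, and without them it runs backward.

**Lemma 6.** *On the ball $\|w\|\le3R$, we have $|E|\le C$ and $\|\nabla_uS\|\le C\theta$. On the same ball, $\nabla F$ is bounded and Lipschitz, with constants depending only on $D$.*

*Proof.* Only a bounded number of terms of $E$ are nonzero near any $s$. Also $\|\theta^2\mathbf 1\|=1$, and the Hessian of $\theta\sqrt{\theta^2+\|x_t\|^2}$ has norm at most 1. So $E$ and its first two derivatives are bounded. Since $E=0$ for $s\notin[-3,T+2]$, Lemma 5 controls the last two terms of $F$.

Near any point, at most one $Y$ contributes to $S$ for each $t$. Every contributing summand is a squared pointer coordinate $x_j^2$ times a function whose value, gradient and Hessian are bounded by $C\theta^2$, $C\theta$ and $C$. Each $x_j^2$ occurs at most twice. This bounds $\nabla S$ by $C$ and $\nabla_uS$ by $C\theta$. Along a unit direction $\dot w$, the second derivative of $S$ has absolute value at most $C\sum_j(x_j^2+|x_j\dot x_j|+\dot x_j^2)\le C$. □

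In the tube,
$$\nabla_cF=c+\lambda\nu+\sigma(3-\|\nu\|/r)\,\partial_sE\,\nabla s, \tag{6}$$
where $\lambda=0$ for $\|\nu\|\le r$, and otherwise
$$\lambda\|\nu\|=\frac D{3r}\sigma'\Big(\frac{\|\nu\|-r}{3r}\Big)-\frac Er\sigma'\Big(3-\frac{\|\nu\|}r\Big).$$
The second term vanishes unless $2r\le\|\nu\|\le3r$. Fix an absolute $D$ so large that $\lambda\|\nu\|\ge5$ in that range. Then $\lambda\ge0$ throughout.

Call $w\in\mathcal D_z$ *$\delta$-critical* if
$$\langle\nabla F(w),w-w'\rangle\le\delta\|w-w'\|+\delta^2\qquad\text{for all }w'\in\mathcal D_z. \tag{7}$$
The next two lemmas locate these points, starting with the clock.

**Lemma 7.** *If $\delta/\theta$ is below a suitable absolute constant and $w$ is $\delta$-critical, then $c$ lies in the tube, $\|\nu\|<2r$, $s=s(c)$ is interior to $I$, and*
$$|\beta\beta'+\alpha\,\partial_sE|\le3R\delta. \tag{8}$$

*Proof.* By (7), $\langle\nabla_cF,c-c'\rangle\le3R\delta$ whenever $\|c'\|_1\le R$. Outside the tube, $\nabla_cF=c$ and $\|c\|\ge5r$, so $c'=0$ gives a contradiction.

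Let $c^\circ$ keep the coordinates $j$ of $c$ with $0<s-j<4$ and set the others to zero. At most four are kept, so $\|c^\circ\|_1\le2\|c\|\le16$. On the other coordinates $\Gamma$ and $\Gamma'$ vanish, so (6) equals $(1+\lambda)c$ there. Hence $\langle\nabla_cF,c-c^\circ\rangle\ge0$. The choices $c'=c^\circ\pm\Gamma'$ now give
$$\big|\beta\beta'+(1+\lambda)\langle\nu,\Gamma'\rangle+\sigma(3-\|\nu\|/r)\,\alpha\,\partial_sE\big|\le3R\delta. \tag{9}$$
At an endpoint of $I$, the third term is absent, the second is zero or has the sign of the first, and $|\beta\beta'|\ge\theta$. This contradicts (9). So $s$ is interior and $\nu\perp\Gamma'$.

The choice $c'=\Gamma(s)$ gives $(1+\lambda)\|\nu\|^2\le|\beta|\|\nu\|+3R\delta$. If $\|\nu\|\ge2r$, it follows that
$$(1+\lambda)\|\nu\|\le|\beta|+r\le4.$$
By the choice of $D$, this forces $\|\nu\|>3r$, and hence $|\beta|\ge2r$. Then (9) gives $2r\theta\le3R\delta$, which is false. Thus $\|\nu\|<2r$, and (9) reduces to (8). □

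**Lemma 8.** *There are absolute constants $\kappa,\kappa'>0$ such that, for large $m$ and $0<\delta\le\kappa'\theta$, every $\delta$-critical point satisfies $x_{T,v_T}\ge1-\delta$.*

*Proof.* The constants $C$ below do not depend on $\kappa$ or $\kappa'$. We choose $\kappa$ small first, and then $\kappa'$. By Lemma 7, the factor multiplying $E$ in $F$ equals 1.

*The gates.* Put $\bar u_t=\omega(s-t)\theta^2\mathbf 1_{Y_t}$. This is a feasible gate vector. On the coordinates allowed by $z$, we have $\nabla_uF=u-\bar u-\kappa\nabla_uS$. Replacing $u$ by $\bar u$ in (7) and using Lemma 6 gives
$$\|u-\bar u\|\le C\kappa\theta+2\delta\le\theta/4.$$
Therefore $\zeta_{Y_t}(u_t)=1$ when $|s-t|\le1$, and all $\zeta_Y(u_t)$ vanish when $|s-t|\ge2$.

*The pointers.* Write $a_t=\|x_t\|$. For $1\le t\le T$ this equals $x_{t,v_t}$, the only free coordinate of the block. Every term of $F$ is nonincreasing in each $a_t$, and $\partial F/\partial a_t=0$ when $|s-t|\ge3$. We claim that
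$$\partial F/\partial a_t\le-\kappa\theta/4\quad\Longrightarrow\quad a_t\ge1-\delta. \tag{10}$$
Otherwise raise $a_t$ by $\delta$. If this violates $\|x\|_1\le R$, also remove mass $\delta$ from the blocks at distance at least 3 from $s$. That mass is available, since the remaining blocks hold at most 6. Now (7) gives $\kappa\theta\delta/4\le3\delta^2$, which is false for $\kappa'<\kappa/12$.

Call block $t$ *on* if $a_t\ge1-\delta$, and *off* if $a_t<\theta$. If $1\le t\le T$, $|s-t|\le1$ and $a_t\ge\theta$, the square-root term of $E$ supplies the hypothesis of (10). So every block with $|s-t|\le1$ is on or off.

Suppose that block $T$ is not on, and let $t$ be the integer with $t-1\le s<t$. We claim that blocks $t-1$ and $t$ are in the same state. For $t\le0$ both are on, and for $t>T$ both are off. For $1\le t\le T$, we have $\zeta_{Y_t}(u_t)=1$ and $v_t=v_{t-1}+H(Y_t)$. If one block were on and the other off, the term $-\kappa S$ would give the latter a derivative at most $-\kappa\theta(1-\delta)^2/2$. This contradicts (10).

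*The clock.* Put $U(s)=\sum_j\chi(s-j)a_j^2$. Only $j=t-1,t$ contribute, so $U'=\chi'(s-t)(a_t^2-a_{t-1}^2)$. Since $\|u\|_1\le R$,
$$|\partial_sE+W'U+WU'|\le C\kappa\theta+C\theta^2.$$

If both blocks are off, then $s\ge0$, so $\beta\beta'\ge\theta$. Also $U,|U'|\le C\theta^2$. Hence
$$\beta\beta'+\alpha\,\partial_sE\ge\theta-C\kappa\theta-C\theta^2\ge\theta/2.$$

If both are on, then $U\ge1/2$ and $|U'|\le C\delta$. For $s\ge-2$ we have $W'=16\beta'$, so $\beta\beta'-\alpha W'U\le3\beta'-4\beta'\le-\theta$. For $s<-2$ the bound $-\theta$ also holds, because $\beta\le-1$ and $W'\ge0$. Hence
$$\beta\beta'+\alpha\,\partial_sE\le-\theta+C(\kappa\theta+\theta^2+\delta)\le-\theta/2.$$
Both cases contradict (8). □

The last ingredient is the following published simulation theorem.

**Lemma 9** (Göös et al., 2020). *Let one party hold indices $b_j\in[J^{256}]$ and the other hold tables $\tau_j\in\{0,1\}^{J^{256}}$, for $j\in[J]$. Put $z_j=\tau_j(b_j)$. For every deterministic $L$-bit protocol there is a randomized decision tree, making $O(L/\log J)$ queries, with the following property. On every $z$, its output is within total variation distance $o(1)$, as $J\to\infty$, of the protocol's transcript on uniformly random inputs encoding $z$.*

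Suppose the transcript of a public-coin protocol solves a promise search problem about $z$ with probability at least $2/3$. Sampling the coins and applying Lemma 9 gives a tree that solves it with probability at least $1/2$.

*Proof of Theorem 2.* Put $J=\lfloor(n/2)^{1/257}\rfloor$, so that $\log J\asymp\log n$. For large $C_*$, each query problem below has at most $J$ variables. We pad it to exactly $J$ with variables that are ignored.

Node 1 receives the tables, and the nodes of $B$ receive the indices. Reserve a coordinate $(j,b)$ of $\mathbb R^n$ for each genuine variable $j$ and each $b\in[J^{256}]$. Call it *admissible* if $\tau_j(b)=1$, and *selected* if $b=b_j$. In both constructions, $h$ depends only on the tables and $f$ only on the indices. We set $f_i=(N/|B|)f$ on $B$ and $f_i=0$ elsewhere. The $L$ bits crossing the cut then form a two-party protocol.

*The term $\epsilon^{-5}$.* Use the query problem of Lemma 4, and reserve further coordinates for the clock. Define $\tilde{\mathcal D}\subset\mathbb R^n$ by three conditions:

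- the clock, pointer and gate parts each have $\ell_1$ norm at most $R$;
- pointer coordinates lie in $[0,1]$;
- all inadmissible and unreserved coordinates vanish.

Write a point as $\tilde w=(w,o)$, where $w$ consists of the clock and the selected coordinates. Put
$$\tilde F(\tilde w)=F(w)+\tfrac12\|o\|^2,\qquad f(\cdot)=\tilde F(3R\,\cdot)/C_1,$$
and let $h$ be the indicator of $\tilde{\mathcal D}/(3R)$. By Lemma 6, Assumption 1 holds for an absolute $C_1$. Put $\delta=C_1\epsilon/(3R)$, and take the largest power of four $m$ with $\delta\le\kappa'\theta$. Then $m\asymp\epsilon^{-2}$.

If $\tilde w/(3R)$ is $\epsilon$-stationary, then
$$\langle\nabla\tilde F(\tilde w),\tilde w-\tilde w'\rangle\le\delta\|\tilde w-\tilde w'\|\qquad\text{for all }\tilde w'\in\tilde{\mathcal D}.$$
The selected coordinate of variable $j$ is admissible exactly when $z_j=1$, so $w\in\mathcal D_z$. The choice $\tilde w'=(w,0)$ gives $\|o\|\le\delta$. The choices $(w',0)$ with $w'\in\mathcal D_z$ then give (7).

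By Lemma 8, one coordinate of $\tilde w$ belonging to the variable $(T,v_T)$ is at least $1-\delta$. All other coordinates of the last pointer block are at most $\delta$. For large $C_*$ we have $\delta<1/4$ and $3R\rho\le1/4$. So in any $(\epsilon,\rho)$-solution, the largest coordinate of that block identifies $v_T$. Node 1 can announce it with $O(\log n)$ bits. Lemmas 4 and 9 give
$$L+O(\log n)=\Omega(TQ\log n)=\Omega(\epsilon^{-5}\log n).$$

*The term $\epsilon^{-2}\rho^{-2}$.* Now take $k=\lfloor1/(64\rho^2)\rfloor$ and $m=\lfloor1/(256\epsilon^2)\rfloor$. Let $z$ be a $k\times m$ array with exactly one 1 in each row. Put
$$f(x)=-\frac1{2\sqrt{km}}\sum_jx_{j,b_j},\qquad\mu=\frac12\sqrt{k/m}.$$
Let $h(x)=\frac\mu2\|x\|^2$ if $\|x\|_1\le1$ and $x$ is supported on admissible coordinates, and $h(x)=+\infty$ otherwise. The minimizer of $f+h$ equals $1/k$ on the $k$ selected admissible coordinates and vanishes elsewhere.

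By strong convexity, an $(\epsilon,\rho)$-solution lies within $\rho+\epsilon/\mu\le1/(4\sqrt k)$ of this minimizer. Thresholding at $1/(2k)$ therefore misclassifies at most $k/4$ coordinates. With $O(k\log n)$ bits, node 1 can announce at most $2k$ variables, of which at least $j=\lceil k/2\rceil$ equal 1.

Apply Lemma 9 and then query the announced variables. The resulting tree makes $Q'=O(L/\log n+k)$ queries and finds $j$ ones with probability at least $1/2$. For independent uniform rows, the argument for (4) bounds this probability by $(eQ'/(jm))^j$. Thus $Q'=\Omega(km)$. Since $m$ is large, $L=\Omega(\epsilon^{-2}\rho^{-2}\log n)$.

The larger of the two bounds is at least half their sum. □

*Proof of Corollary 1.* The first claim combines Theorems 1(a) and 2. For the second, recall that
$$\nabla M(z)=p(z-x^*(z))\in\nabla f(x^*(z))+\partial h(x^*(z)).$$
So $\|\nabla M(z)\|\le\epsilon$ makes $z$ an $(\epsilon,\epsilon/p)$-solution, which gives the lower bound.

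Conversely, let $\bar x$ be $\epsilon'$-stationary with $\|\bar x-z\|\le\rho$. The problem defining $M(z)$ is $(p-1)$-strongly convex, so $\|\bar x-x^*(z)\|\le(\epsilon'+p\rho)/(p-1)$. Hence $\|\nabla M(z)\|\le2\epsilon'+3p\rho$. Apply Theorem 1(a) with $\epsilon'=\epsilon/5$ and $\rho=\epsilon/(5p)$. □

## 7 PROOF OF REMARK 1

(i) Let $h$ be the indicator of the Euclidean ball of radius $n^{-1/2}$, which lies in the $\ell_1$ ball. Let $f_1=0$ and $f_2(x)=\langle g,x\rangle$ with $\|g\|=1$. An $\epsilon$-stationary point satisfies $\|g/2+\lambda x\|\le\epsilon$ for some $\lambda\ge0$. Hence $x\neq0$, and $x/\|x\|$ is within $4\epsilon$ of $-g$.

Draw $g$ uniformly from $2^{\Omega(n)}$ unit vectors at mutual distance at least 1. A correct output identifies $g$. For fixed coins, an $L$-bit protocol has at most $2^L$ possible outputs, so $L=\Omega(n)$.

(ii) Dropping $f_1$ changes $\nabla f$ by at most $1/N\le\epsilon/2$. The other nodes find an $(\epsilon/2,\rho/2)$-solution of the remaining problem among themselves, using Algorithm 1. They then send node 1 a list of $\lceil4/\rho^2\rceil$ atoms whose average is within $\rho/2$ of that solution. □

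## 8 CONCLUSION

For a private regularizer on the high-dimensional $\ell_1$ ball, we determined the two-node bit complexity of near-stationarity up to constants. The result has three limits. The exponent $C_*$ in the dimension requirement is very large, because of the lifting theorem. Tightness is proved with the radius, gradient bound and smoothness constant normalized to one. Finally, the lower bound uses the privacy of $h$, and we do not know whether two nodes that both know $h$ can improve on the exponent 5.
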